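# Data-Driven Control of Lur'e Systems without Measuring the Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known necessary and sufficient conditions for data-driven absolute stabilization use samples of the nonlinearity. This paper determines what one noise-free input/state experiment can achieve without them. We consider discrete-time Lur'e systems with one scalar nonlinearity in the sector $[0,1]$, whose input and output directions are known. We assume controllability for each constant gain in the sector.

First, the linear part can be identified in finite time, up to a loop shift and for all nonlinearities and initial states, if and only if the control input has a smaller relative degree than the nonlinearity. Second, in that case and for analytic nonlinearities strictly inside the sector, the shortest experiment that works for generic systems and initial states has length exactly $2n+m-1+\max\{m,r+1\}$. Here $n$ and $m$ are the state and input dimensions and $r$ is the relative degree of the input. Third, for a continuous nonlinearity with tightest sector $[a,b]$, and for any relative degrees, data that are informative for absolute quadratic stabilization can be generated if and only if the system is quadratically stabilizable on the sector $[b-1,a+1]$.

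## I. Introduction

Data-driven control asks which controllers can be justified by a finite record of measurements. In the informativity framework [2], a controller must work for every system that could have produced the record. For linear systems, much is also known about generating suitable records. We mention online experiments of the minimal length $n+m$ [3], the shortest input/output experiment [4], and recent designs that use prior knowledge [5] or noisy data [6].

Several papers develop data-based conditions for Lur'e systems. Van Waarde and Camlibel [1] apply their matrix Finsler's lemma to characterize informativity for absolute quadratic stabilization by a linear matrix inequality (LMI). Related design conditions appear in [7], [8], and stability and performance tests in [9]. In these results the output of the nonlinearity is a recorded signal, which allows it to be handled as one more input of a linear system.

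That output is usually an internal signal, so one would like to know the cost of not recording it. It can be treated as a disturbance, after which robust methods such as [10] give sufficient conditions. One can also use small signals to obtain local results [11], or identify the system approximately by feedback experiments [12]. To our knowledge, it has not been determined when the measurement can be dropped, how many extra samples this takes, or how much robustness is lost.

In this paper we answer these questions for the systems of [1], with noise-free data. We assume that the input and output directions of the nonlinearity are known and that each constant gain in the sector gives a controllable system.

- Exact identification up to a loop shift, for all nonlinearities and initial states, is possible precisely when the input reaches the argument of the nonlinearity sooner than the nonlinearity itself does. It then takes $O(n+m)$ steps.
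- In that case we find the exact shortest length for generic systems and initial states, for each analytic nonlinearity strictly inside the sector.
- For stabilization with a continuous nonlinearity, relative degrees play no role. The cost is an explicit enlargement of the sector, by a factor of at most two. The enlargement vanishes when the given sector is tight.

We build on four existing ideas. Bai [13] used binary inputs to make the nonlinearity of a Hammerstein system act linearly. Removing an unknown function by differencing samples is standard in partially linear regression [14]. Lemma 2 adapts the rank-increasing argument of [3], and Section VI uses a search over controllers in the manner of Mårtensson [15]. The difficulty in the Lur'e setting is that the signal to be made binary is an output of the unknown system, on which the unknown nonlinearity acts.

*Outline:* Section II recalls the setting of [1] and formulates the problem. Section III treats data that separate the linear part from the nonlinearity. Section IV decides when such data can be generated, and Section V finds the shortest experiment. Section VI compares stabilization with and without samples of the nonlinearity.

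## II. Recap of absolute stabilization and problem formulation

Consider the system

$$x(t+1)=A_sx(t)+B_su(t)+E\phi(y(t)),\qquad y(t)=Cx(t), \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, a nonzero column $E$ and a nonzero row $C$. The function $\phi:\mathbb R\to\mathbb R$ is a *sector nonlinearity*, meaning that $\phi(0)=0$ and $0\le\phi(y)/y\le1$ for $y\ne0$. We call $\phi$ *strict* if both inequalities are strict. The matrix $C$ is known, whereas $A_s$, $B_s$ and $\phi$ are unknown.

We write $N:=n+m$ and $w(t):=\phi(y(t))$, and call $z(t):=(x(t),u(t))\in\mathbb R^N$ a *sample*. For a trajectory of length $T$, the matrices $X_-$, $X_+$, $U_-$, $W_-$ and $Z$ have the columns $x(t)$, $x(t+1)$, $u(t)$, $w(t)$ and $z(t)$ respectively, for $0\le t<T$.

### A. Data with samples of the nonlinearity

We call $(A,B)$ *quadratically stabilizable on* $[\alpha,\beta]$ if there exist $K$ and $P=P^\top>0$ such that

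$$P-(A+BK+\delta EC)^\top P(A+BK+\delta EC)>0 \tag{2}$$

for all $\delta\in[\alpha,\beta]$. By convexity it suffices to check the endpoints. On $[0,1]$, condition (2) says exactly that $x^\top Px$ decreases along the closed loop for every sector nonlinearity. This is the design goal of [1].

In [1], the matrix $W_-$ is measured and $E$ is unknown. The systems explaining the data are then the solutions of the linear equation $X_+=AX_-+BU_-+EW_-$. The matrix Finsler's lemma turns the design goal for all of these systems into an LMI [1, Thm. 3].

### B. Data without samples of the nonlinearity

If $W_-$ is not measured, something must be known about $E$. Indeed, for every $k\ge1$ the pair $(kE,\phi/k)$ produces the same data as $(E,\phi)$, and (2) cannot hold on $[0,1]$ for all these multiples of $E$. We therefore take $E$ to be known. The systems explaining the data form the set

$$\Sigma:=\{(A,B)\mid X_+=AX_-+BU_-+E\psi(CX_-)\text{ for some sector nonlinearity }\psi\},$$

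where $\psi$ acts entrywise.

**Definition 1.** The data are *informative for absolute quadratic stabilization* if there exist $K$ and $P=P^\top>0$ such that (2) holds for all $(A,B)\in\Sigma$ and $\delta\in[0,1]$.

The loop shift that replaces $A_s$ by $A_s+cEC$ and $\phi(y)$ by $\phi(y)-cy$ changes no trajectory. Identification is therefore understood up to this shift.

**Definition 2.** The data are *informative for identification* if every element of $\Sigma$ has the form $(A_s+cEC,B_s)$ with $c\in\mathbb R$.

### C. Problem formulation

An *experiment* is a deterministic rule that selects $u(t)$ as a function of $x(0),\dots,x(t)$. It produces a single trajectory and cannot choose or reset the state. We ask when an experiment can make the data informative in either sense, and how long it must be. In Theorems 1 and 3 we use the following form of controllability.

**Assumption 1.** The pair $(A_s+\delta EC,B_s)$ is controllable for every $\delta\in[0,1]$.

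## III. Separating the linear part from the nonlinearity

Unlike a disturbance, $w$ repeats its value whenever $y$ does. To exploit this, let $\eta_1,\dots,\eta_d$ be the distinct nonzero numbers among $y(0),\dots,y(T-1)$, collected in a row $\eta$. Define the $d\times T$ matrix $J$ by $J_{it}=1$ if $y(t)=\eta_i$ and $J_{it}=0$ otherwise. It has rank $d$.

A pair $(A,B)$ belongs to $\Sigma$ if and only if

$$X_+=AX_-+BU_-+E\omega J \tag{3}$$

for some row $\omega$ with $0\le\omega_i/\eta_i\le1$ for all $i$. Since $CX_-=\eta J$, the space $Z\ker J$ is contained in

$$\mathcal N:=\ker C\times\mathbb R^m.$$

We call the data *separating* if $d\ge1$ and $Z\ker J=\mathcal N$.

**Lemma 1.**

(a) Let the data be separating, and let $(\hat A,\hat B,\hat\omega)$ be any solution of the linear equation (3). Put $\hat a:=\min_i\hat\omega_i/\eta_i$ and $\hat b:=\max_i\hat\omega_i/\eta_i$. Then

$$\Sigma=\{(\hat A+cEC,\hat B)\mid \hat b-1\le c\le\hat a\}.$$

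In particular, the data are informative for identification.

(b) If $\phi$ is strict and the data are informative for identification, then $Z\ker J=\mathcal N$. In particular, $T-d\ge N-1$.

(c) If for some $\bar y\ne0$ the samples with $y(t)\in\{0,\bar y\}$ span $\mathbb R^N$, then the data are separating.

*Proof.* (a) Let $(\Delta_A,\Delta_B,\Delta_\omega)$ be the difference of two solutions of (3). Then $[\Delta_A\ \Delta_B]$ vanishes on $Z\ker J=\mathcal N$. Hence $\Delta_B=0$ and $\Delta_A=FC$ for a column $F$, and (3) gives $F\eta=-E\Delta_\omega$. As $\eta\ne0$, we obtain $F=cE$ and $\Delta_\omega=-c\eta$ for some $c$. The solutions of (3) are thus exactly the triples $(\hat A+cEC,\hat B,\hat\omega-c\eta)$. Such a triple satisfies the sector constraint if and only if $\hat b-1\le c\le\hat a$.

(b) If $Z\ker J\ne\mathcal N$, some row $\theta$ vanishes on $Z\ker J$ but not on $\mathcal N$. Then $\theta Z=\mu J$ for a row $\mu$. The matrix $[A_s\ B_s]+\varepsilon E\theta$ solves (3) with $\omega=\phi(\eta)-\varepsilon\mu$. By strictness, it belongs to $\Sigma$ for small $\varepsilon\ne0$. It differs from $[A_s\ B_s]$ on $\mathcal N$, so the data are not informative. The last claim follows from $\dim\ker J=T-d$ and $\dim\mathcal N=N-1$.

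(c) Spanning samples cannot all have $y(t)=0$, so $d\ge1$. Write $\zeta\in\mathcal N$ as $Zg$, with $g$ supported on the indicated samples. The only entry of $Jg$ that can be nonzero equals $CX_-g/\bar y=0$. Thus $g\in\ker J$. ∎

For separating data, the design problem is again an LMI.

**Proposition 1.** Separating data are informative for absolute quadratic stabilization if and only if there exist $Q=Q^\top$ and $L$ such that

$$\begin{bmatrix}Q&(\hat A+\delta EC)Q+\hat BL\\ \ast&Q\end{bmatrix}>0\quad\text{for }\delta\in\{\hat b-1,\ \hat a+1\}. \tag{4}$$

In this case $K=LQ^{-1}$ and $P=Q^{-1}$ satisfy Definition 1.

*Proof.* By Lemma 1(a), Definition 1 asks that (2) hold for $(\hat A,\hat B)$ on $[\hat b-1,\hat a+1]$. At the two endpoints this is equivalent to (4), by a Schur complement and the substitution $Q=P^{-1}$, $L=KQ$. ∎

## IV. A relative degree dichotomy

Separation requires exact repetitions of $y$. Whether these can be enforced depends on the relative degrees

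$$r_u:=\min\{j\ge1\mid CA_s^{j-1}B_s\ne0\},\qquad r_w:=\min\{j\ge1\mid CA_s^{j-1}E\ne0\},$$

where $\min\emptyset=\infty$. Assumption 1 implies $r_u\le n$.

**Theorem 1.** Let Assumption 1 hold. There exists an experiment whose data become informative for identification in finite time, for every sector nonlinearity and every initial state, if and only if $r_u<r_w$. More precisely:

(a) If $r_u<r_w$, then the experiment below produces separating data in at most $3(n+m)+2r_u-3$ steps. It uses only $C$ and the data.

(b) If $r_w\le r_u$, then there is an open dense set of initial states with the following property. For each of them and for every experiment, there is a real analytic sector nonlinearity with $\frac14\le\phi'\le\frac34$ for which the data are not informative for identification for any $T$.

The inequality $r_u<r_w$ is the classical condition for decoupling $w$ from $y$ by state feedback [16]. It is a structural property, since it forces $CE=0$. It holds, for example, if $y$ is the state of a linear actuator that is driven directly by $u$, and the nonlinearity enters only the other state equations.

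### A. The experiment

Suppose that $r:=r_u<r_w$. Every trajectory then satisfies

$$y(t+j)=CA_s^jx(t)+CA_s^{j-1}B_su(t),\qquad 1\le j\le r, \tag{5}$$

and the last term vanishes for $j<r$.

Let $\mathcal Z_t:=\operatorname{span}\{z(0),\dots,z(t-1)\}$. Call the time $t$ *predictable* if $(x(t),u)\in\mathcal Z_t$ for all $u\in\mathbb R^m$. If $(x(t),u)=\sum_{i<t}g_iz(i)$, then by (5) the choice $u(t)=u$ results in

$$y(t+j)=\sum_{i<t}g_i\,y(i+j),\qquad 1\le j\le r.$$

The right-hand side contains only outputs up to time $t+j-1$, so it can be evaluated recursively in $j$. At a predictable time, the data therefore determine $y(t+1),\dots,y(t+r-1)$ and the nonconstant affine map $u(t)\mapsto y(t+r)$. They also determine $r$, as the first $j$ for which the result depends on $u$.

A *run* is a maximal interval of consecutive predictable times. For a run starting at $t_0$, put $t_1:=t_0+r-1$. Let $\bar y:=y(t_1)$ if this number is nonzero, and $\bar y:=1$ otherwise. The level $\bar y$ is known at time $t_0$. The experiment is as follows.

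1. If $t$ is not predictable, choose $u(t)$ such that $z(t)\notin\mathcal Z_t$.
2. If $t$ is predictable, choose $u(t)$ such that $y(t+r)\in\{0,\bar y\}$. If $t\ge t_1$, require also that $z(t)\notin\operatorname{span}\{z(t_1),\dots,z(t-1)\}$.
3. Stop, with $T=t+1$, when the samples $z(t_1),\dots,z(t)$ of the current run span $\mathbb R^N$.

**Lemma 2.** Let $r_u<r_w$, and suppose that $(A_s+\delta EC,B_s)$ is controllable for $\delta=\phi(\bar y)/\bar y$. Then an input as in rule 2 exists at each time of the run, until the experiment stops.

*Proof.* The inputs giving $y(t+r)\in\{0,\bar y\}$ form two distinct parallel hyperplanes, whose affine hull is $\mathbb R^m$. This settles the case $t<t_1$.

Let $t\ge t_1$ and $\mathcal D:=\operatorname{span}\{z(t_1),\dots,z(t-1)\}\ne\mathbb R^N$. If no input satisfies rule 2, then $(x(t),u)\in\mathcal D$ for all $u$ in both hyperplanes, and hence for all $u$. It follows that $\mathcal D=\mathcal X\times\mathbb R^m$ for a proper subspace $\mathcal X$ containing $x(t_1),\dots,x(t)$.

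For $t_1\le i<t$ we have $y(i)\in\{0,\bar y\}$, so $w(i)=\delta y(i)$ and

$$[A_s+\delta EC\ \ B_s]\,z(i)=x(i+1)\in\mathcal X.$$

Thus $\mathcal X$ contains $\operatorname{im}B_s$ and is invariant under $A_s+\delta EC$. This contradicts controllability. ∎

### B. Proof of Theorem 1

We first prove (a). When the experiment stops, the data are separating by Lemma 1(c). It remains to count the steps.

Rule 1 is applied at most $N$ times. During a run, $\mathcal Z_t$ is constant. A run with $\mathcal Z_t=\mathbb R^N$ cannot be interrupted, and it stops the experiment after $r-1+N$ steps.

Call a run with $\mathcal Z_t\ne\mathbb R^N$ *premature*. Such runs can occur because the nonlinearity may keep the state in a subspace. The samples of a premature run are independent from time $t_1$ on, so it lasts at most $r+N-2$ steps. We claim that there is at most one premature run.

Let $t$ belong to a premature run. Then $\mathcal Z_t=\mathcal X\times\mathbb R^m$ for a proper subspace $\mathcal X$ containing $x(0),\dots,x(t)$. We have $E\notin\mathcal X$. Otherwise $[A_s\ B_s]z(i)=x(i+1)-Ew(i)\in\mathcal X$ for all $i<t$, which contradicts the controllability of $(A_s,B_s)$.

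If $\sum_{i<t}g_iz(i)=0$, then $E\sum_{i<t}g_iw(i)=\sum_{i<t}g_ix(i+1)\in\mathcal X$. At every time $t$ of a premature run we therefore have

$$\sum_{i<t}g_iz(i)=0\quad\Longrightarrow\quad\sum_{i<t}g_iw(i)=0. \tag{6}$$

Now let $t$ be the last time of that run. Since $t+1$ is not predictable, $x(t+1)\notin\mathcal X$. Writing $z(t)=\sum_{i<t}g_iz(i)$, we obtain

$$x(t+1)=\sum_{i<t}g_ix(i+1)+E\Big(w(t)-\sum_{i<t}g_iw(i)\Big).$$

The expression in parentheses must be nonzero. Hence (6) fails at all later times, which proves the claim. The total number of steps is at most

$$N+(r+N-2)+(r-1+N)=3N+2r-3.$$

Next we prove (b). Put $q:=r_w\le r_u$. Every trajectory satisfies $y(t+j)=CA_s^jx(t)$ for $0\le j<q$, and

$$y(t+q)=CA_s^qx(t)+CA_s^{q-1}B_su(t)+\kappa\,\phi(y(t)),\qquad\kappa:=CA_s^{q-1}E\ne0.$$

By the definition of $q$, the rows $C,\dots,CA_s^{q-1}$ are independent. Hence $y(0),\dots,y(q-1)$ are distinct and nonzero for an open dense set of initial states. Fix such a state and an experiment.

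Start with $\phi_0(y):=y/2$. Suppose that under $\phi_t$ the outputs $y(0),\dots,y(t+q-1)$ are distinct and nonzero. Define

$$\phi_{t+1}:=\phi_t+\varepsilon_th_t,\qquad h_t(y):=ye^{-y^2}\prod_{i<t}(y-y(i)).$$

This change preserves the states and inputs up to time $t$, and therefore the outputs up to time $t+q-1$. It shifts $y(t+q)$ by $\varepsilon_t\kappa h_t(y(t))$, where $h_t(y(t))\ne0$. For all but finitely many $\varepsilon_t$, the output $y(t+q)$ is thus nonzero and different from the earlier ones.

Choose such an $\varepsilon_t$ so small that $|\varepsilon_th_t'|\le2^{-t-3}$ on $\mathbb R$ and $|\varepsilon_th_t|\le2^{-t}$ on the complex disc of radius $t$. Then $\phi_t$ converges to an entire function $\phi$ with $\phi(0)=0$ and $\frac14\le\phi'\le\frac34$ on $\mathbb R$. In particular, $\phi$ is strict.

For each $t$, the function $\phi$ agrees with $\phi_t$ at $y(0),\dots,y(t-1)$, so it generates the trajectory just constructed. Hence $d=T$ for every $T$, and Lemma 1(b) completes the proof. ∎

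Theorem 1(a) and Proposition 1 together give a design procedure. Suppose, in addition to the hypotheses of Theorem 1(a), that $(A_s,B_s)$ is quadratically stabilizable on $[\delta-1,\delta+1]$ for each $\delta\in[0,1]$. Taking $(\hat A,\hat B)=(A_s,B_s)$ in Lemma 1 shows that (4) is then feasible at the end of the experiment. This holds for every sector nonlinearity, continuous or not.

## V. The shortest experiment

A controllable linear system can be identified in $n+m$ steps [3]. We now find the corresponding number for generic Lur'e systems with $r_u<r_w$.

Fix $C$, $E$ and $r\ge1$. Let $\mathcal P_r$ be the set of triples $(A_s,B_s,x(0))$ with $r_u=r<r_w$, equipped with the subspace topology. We assume that it is nonempty.

**Theorem 2.** Let $\phi$ be a real analytic, strict sector nonlinearity, and define

$$T^*:=2n+m-1+\max\{m,r+1\}.$$

(a) There is an experiment of length $T^*$, not depending on $\phi$, whose data are separating on an open dense subset of $\mathcal P_r$.

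(b) For every experiment of length $T<T^*$, the data fail to be informative for identification on a dense subset of $\mathcal P_r$.

*Proof.* We begin with a family of perturbations used in both parts. Fix a point of $\mathcal P_r$. The rows $C,\dots,CA_s^{r-1}$ are independent and annihilate $E$. Hence $r<n$, and we can choose state coordinates such that $x_i=CA_s^{i-1}x$ for $i\le r$ and $E=e_n$. Here $e_i$ denotes the $i$th unit vector. The first $r-1$ state equations become

$$x_i(t+1)=x_{i+1}(t),\qquad 1\le i<r, \tag{7}$$

so that $x_i(t)=y(t+i-1)$ for $i\le r$.

Let $\mathcal F$ be the affine space of triples $(A,B,x(0))$ obtained by freely varying the initial state and the last $n-r+1$ rows of $[A_s\ B_s]$. All members of $\mathcal F$ satisfy (7), and those near the fixed point belong to $\mathcal P_r$. We need two observations.

*Observation 1.* Suppose that $z(t)\notin\mathcal Z_t$. Choose a row $\ell_t$ that vanishes on $\mathcal Z_t$ and satisfies $\ell_tz(t)=1$. For $v\in\operatorname{span}\{e_r,\dots,e_n\}$, adding $v\ell_t$ to $[A\ B]$ keeps the triple in $\mathcal F$. Under any given experiment, this change preserves $z(0),\dots,z(t)$ and adds $v$ to $x(t+1)$.

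*Observation 2.* Sequences $x(0),\dots,x(n-1)$ satisfying (7) are parametrized by $x(0)$ and the last $n-r+1$ entries of the other vectors. We call these the free entries. Both

$$D_1:=\det[x(0)\ \cdots\ x(n-1)]\quad\text{and}\quad D_2:=\det[x(0)\ \cdots\ x(n-2)\ \ e_r]$$

are nonzero polynomials in the free entries. Indeed, both equal $\pm1$ for the sequence $e_{r-1},\dots,e_1,e_{r+1},\dots,e_n,e_r$.

*Proof of (a).* Let $k:=\max\{1,m-r\}$, and let $B_1$ consist of the first $k$ columns of $B$. Apply $n$ zero inputs, followed by the first $k$ unit vectors of $\mathbb R^m$. Suppose that

1. $D_1\ne0$;
2. $CA^{r-1}B_1\ne0$;
3. $\bar y:=CA^{r-1}x(n+k)\ne0$;
4. $(A+\delta EC,B_1)$ is controllable for $\delta=\phi(\bar y)/\bar y$.

Regard the plant as a system with only its first $k$ inputs. By condition 1, all times from $n+k$ on are predictable. Follow rule 2 for $r-1+n+k$ steps, as Lemma 2 permits. The samples with output in $\{0,\bar y\}$ then span $\mathbb R^n\times\mathbb R^k\times\{0\}$, and the next $r$ outputs also lie in $\{0,\bar y\}$.

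Now apply the remaining $m-k\le r$ unit vectors. The data are separating by Lemma 1(c), and their length is

$$(n+k)+(r-1+n+k)+(m-k)=T^*.$$

On triples for which some step cannot be carried out, we complete the experiment with zero inputs.

The quotient $\phi(y)/y$ extends to a real analytic function with values in $[0,1]$. Each of the four conditions therefore says that a real analytic function of $(A,B,x(0))$ is nonzero, so together they define an open set. For density, it suffices to show that none of these functions vanishes identically on $\mathcal F$.

For condition 1, take a sequence with $D_1\ne0$ and choose the free rows of $A$ to generate it. Condition 2 concerns a free row of $B$. Once condition 1 holds, condition 3 can be arranged by Observation 1 at time $n+k-1$.

For condition 4, let the first column of $B$ be $e_r$, and let $A$ act as

$$e_r\mapsto e_{r-1}\mapsto\cdots\mapsto e_1\mapsto e_{r+1}\mapsto\cdots\mapsto e_n\mapsto0.$$

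The iterates of $e_r$ under $A+\delta EC$ are $e_r,\dots,e_1,e_{r+1}+\delta e_n,e_{r+2},\dots,e_n$. They form a basis for every $\delta\in[0,1]$. This proves (a).

*Proof of (b).* Additional data preserve informativity, so we may take $T=T^*-1$. Then $T-r>n$. Fix an experiment. We make finitely many arbitrarily small changes, within $\mathcal F$, to the fixed point of $\mathcal P_r$.

First we arrange that $D_1D_2\ne0$ and that $y(0),\dots,y(n+r-2)$ are distinct and nonzero. These outputs are among the free entries. By Observation 2, the requirement thus says that one nonzero polynomial in the free entries does not vanish. Perturb $x(0),x(1),\dots,x(n-1)$ in this order, each time keeping that polynomial nonzero in the remaining entries. The states already fixed are then independent, so Observation 1 allows the next perturbation.

There is now a unique $K$ with $u(t)=Kx(t)$ for $t<n$. Define the row $\ell$ by $\ell x:=\ell_{n-1}(x,Kx)$. Its kernel is spanned by $x(0),\dots,x(n-2)$, so $D_2\ne0$ gives $\ell e_r\ne0$. Add $\tau e_r\ell_{n-1}$ to the current matrix $[A\ B]$, and consider the auxiliary trajectory

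$$\xi(t+1)=(A+BK+\tau e_r\ell)\xi(t)+E\phi(C\xi(t)),\qquad\xi(0)=x(0).$$

It is real analytic in $\tau\in\mathbb R$ and coincides with $x(t)$ for $t<n$. Since $|\phi(y)|\le|y|$, induction on $j\ge0$ gives

$$\xi(n+j)=\tau^{j+1}(\ell e_r)^je_r+O(\tau^j)\qquad\text{as }\tau\to\infty.$$

Thus $C\xi(n+j+r-1)=\xi_r(n+j)$ grows like $\tau^{j+1}$, while $C\xi(0),\dots,C\xi(n+r-2)$ are distinct nonzero constants. These outputs are therefore distinct nonzero analytic functions of $\tau$. Choose an arbitrarily small $\tau$ for which $C\xi(0),\dots,C\xi(T-1)$ are distinct and nonzero.

Finally, follow the experiment for $t=n,\dots,T-r-1$. Whenever $z(t)\notin\mathcal Z_t$, use Observation 1 to make $y(t+r)=x_r(t+1)$ nonzero and different from all earlier outputs. Let $\rho:=\dim\mathcal Z_{T-r}$. The first $r$ outputs are distinct and nonzero, and each of the $\rho$ rank increases supplies a further value. Hence

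$$d\ge r+\rho.$$

Suppose that the resulting data are informative for identification. By Lemma 1(b), $Z\ker J=\mathcal N$ and $T-d\ge N-1$. Since $y(0)\ne0$, the matrix $Z$ has rank $N$, so $\rho\ge N-r$.

We also have $\rho\ge n+1$. Otherwise $u(t)=Kx(t)$ for all $t<T-r$, and no change was made in the final stage. Then $x(t)=\xi(t)$ for $t\le T-r$, and by (7) we have $y(t)=C\xi(t)$ for $t<T$. This gives $d=T$, which is impossible. Consequently

$$T\ge N-1+r+\max\{N-r,\ n+1\}=T^*,$$

a contradiction. ∎

For $m\ge r+1$ the formula reads $T^*=2(n+m)-1$, one step less than twice the length for linear systems. Assumption 1 is an open condition, so $T^*$ is also a lower bound for an experiment that must work in all cases covered by Theorem 1(a). The optimal worst-case length thus lies between $T^*$ and $3(n+m)+2r-3$. We do not determine it here.

## VI. Bridging the measured and unmeasured cases

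Stabilization does not require exact identification, so it need not be subject to the obstruction in Theorem 1(b). For continuous nonlinearities we will see that only the loop shift matters. Define

$$a:=\inf_{y\ne0}\frac{\phi(y)}y,\qquad b:=\sup_{y\ne0}\frac{\phi(y)}y.$$

These numbers are not known to the experimenter.

We use an experiment that depends only on $n$ and $m$. Enumerate the pairs $(K,\nu)$ with $K\in\mathbb Q^{m\times n}$ and integer $\nu\ge2$. Also fix a list in which every nonempty finite sequence of rational inputs occurs infinitely often. The *universal experiment* consists of rounds $i=1,2,\dots$, each with two stages.

1. Try the pairs in order. A pair $(K,\nu)$ started at time $t_0$ applies $u=Kx$. End the stage as soon as $\|x(t)\|\le1/i$. Otherwise, move to the next pair as soon as $\|x(t)\|>\nu(1-1/\nu)^{t-t_0}\|x(t_0)\|$.
2. Apply the $i$th input sequence of the list.

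**Theorem 3.** Let Assumption 1 hold and let $\phi$ be continuous. The following statements are equivalent.

(i) Some finite trajectory of (1) gives data that are informative for absolute quadratic stabilization.

(ii) The pair $(A_s,B_s)$ is quadratically stabilizable on $[b-1,a+1]$.

(iii) From every initial state, the universal experiment gives data that are informative for absolute quadratic stabilization for all sufficiently large $T$.

*Proof.* Clearly (iii) implies (i). For $c\in[b-1,a]$, the function $\phi(y)-cy$ is a sector nonlinearity. Whatever the data, $\Sigma$ therefore contains the segment

$$\mathcal S:=\{(A_s+cEC,B_s)\mid b-1\le c\le a\}.$$

Hence (i) implies (ii). We now assume (ii) and prove (iii) in four steps.

*Step 1: every round ends.* Inequality (2) is strict, so we can take the gain $K$ in (ii) rational. Since $[a,b]\subseteq[b-1,a+1]$, this gain makes (1) globally exponentially stable. For large $\nu$, the pair $(K,\nu)$ is never rejected. Every pair is either rejected or ends stage 1 in finite time, because its threshold tends to zero. Thus stage 1 ends.

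Let $\mathcal R$ be the set of states of (1) that are reachable from the origin. On a finite horizon, solutions depend continuously on the initial state and the inputs. Each rational input sequence is applied from states arbitrarily close to zero. The closure of the set of all samples therefore contains $\mathcal R\times\mathbb R^m$.

*Step 2: $C\mathcal R=\mathbb R$, and $\mathcal R\cap\ker C$ spans $\ker C$.* Fix $\bar y\ne0$ and put $\delta:=\phi(\bar y)/\bar y$. Consider the controllable linear system $(A_s+\delta EC,B_s,C)$, started at zero, on the time interval $[0,n]$. Each of its trajectories with outputs in $\{0,\bar y\}$ is also a trajectory of (1).

Let $p\le n$ be its relative degree. The outputs before time $p$ vanish, and the linear map from the inputs to $(y(p),\dots,y(n))$ is onto. For each $j\in\{p,\dots,n\}$, there is thus an input $u^j$ whose output is $\bar y$ at time $j$ and zero at the other times. In particular, $\bar y\in C\mathcal R$.

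Given $x\in\ker C$, choose an input that steers the linear system to $x$ at time $n$. This input is a linear combination of $u^p,\dots,u^{n-1}$ and an input with zero output. Each of these inputs steers the linear system to a point of $\mathcal R\cap\ker C$. Hence $x$ lies in the span of that set.

*Step 3: in the limit, only $\mathcal S$ explains the data.* Let $\Gamma_T$ be the set of pairs $(A,B)$ for which

$$(A_s-A)x+(B_s-B)u+E\phi(Cx)\in\{\delta ECx\mid0\le\delta\le1\} \tag{8}$$

holds at the first $T$ samples $(x,u)$. It contains the set $\Sigma$ of the data of length $T$. The sets $\Gamma_T$ are closed and decreasing. They are bounded for large $T$, because the samples span $\mathbb R^N$ by Steps 1 and 2.

Suppose that $(A,B)$ belongs to every $\Gamma_T$. By continuity, (8) holds on $\mathcal R\times\mathbb R^m$. Taking $x\in\mathcal R\cap\ker C$ and using Step 2, we obtain $B=B_s$ and $A=A_s+FC$ for a column $F$.

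Since $C\mathcal R=\mathbb R$, condition (8) now gives $F=cE$ with $0\le\phi(y)/y-c\le1$ for all $y\ne0$. This means that $c\in[b-1,a]$. Thus $\bigcap_T\Gamma_T\subseteq\mathcal S$.

*Step 4: finitely many samples suffice.* Fix $K$ and $P$ as in (ii). The pairs $(A,B)$ that satisfy (2) for all $\delta\in[0,1]$ form an open set containing $\mathcal S$. By Step 3 and compactness, this open set contains $\Gamma_T$, and hence $\Sigma$, for all large $T$. ∎

Theorem 3 gives no bound on the length of the universal experiment, but success can be recognized from the data. Once $Z$ has full row rank, (3) shows that $\Sigma$ is a polytope. Definition 1 then reduces to LMIs of the form (4) at its vertices, with $\delta\in\{0,1\}$.

The theorem also quantifies the value of measuring the nonlinearity. Even with a known model, the design goal of [1] requires quadratic stabilizability on $[0,1]$. Without samples of $\phi$, this interval is replaced by one of length $2-(b-a)$. For example, for the scalar system $x(t+1)=u(t)+E\phi(x(t))$, the model-based condition is $|E|<2$. Statement (ii) instead reads $|E|<2/(2-b+a)$, so a linear $\phi$ costs the full factor of two.

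At the other extreme, $a=0$ and $b=1$ for the unit-slope saturation and dead zone, for $\tanh y$ and for $\max\{y,0\}$. For these nonlinearities, under Assumption 1, the measurement can be dropped without any loss of sector. Whenever some data set containing $W_-$ is informative in the sense of [1], the universal experiment eventually produces informative data from inputs and states alone.
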